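# Solving $p$-$k$-max location problems on trees in subquadratic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-$k$-max problem is the weighted $p$-center problem in which $k-1$ customers may be discarded as outliers. On a tree with $n$ nodes, the dynamic program of Megiddo, Zemel and Hakimi (1983) leads to a running time of $\mathcal O(pn^2\log n)$, which is cubic for large $p$. In this paper, it is shown that the problem on trees can be solved exactly by a Las Vegas algorithm in expected time $\tilde{\mathcal O}(n\min\{p,\,k^{1-\varepsilon}\})$, where $\varepsilon>0$ is a small absolute constant. Weights and edge lengths are arbitrary positive numbers, and arithmetic operations have unit cost. The running time is near-linear if either $p$ or $k$ is fixed, and it is truly subquadratic for all $p$ and $k$. The bound in $p$ is obtained from an approximate convexity property of the number of uncovered customers. The bound in $k$ is obtained from an algorithm that evaluates a matrix of arbitrary monotone maps on many vectors. This algorithm uses a recent theorem of Alman and Vassilevska Williams on thin matrix products.

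*Keywords:* Center problem on trees; Outlier; $k$-max function; Maximum coverage; Dynamic programming; Subquadratic algorithm

## 1. Introduction

A single remote customer can determine the solution of a center location problem. It is therefore common to let the optimization discard a prescribed number of customers, see, e.g., [4]. On networks this leads to the $p$-$k$-max problem, which was analyzed by Schnepper et al. [12,13]. Their algorithms are based on finite dominating sets, and those of [12] determine all optimal solutions. However, the number $p$ of new facilities appears in the exponent of the running time. On general networks the problem is NP-hard already without outliers [7]. Approximation algorithms can be found in [2].

On trees, two special cases are well understood. Without outliers, the weighted $p$-center problem can be solved in $\mathcal O(n\log n)$ time [17], see also [7,9]. For a single facility, the maximum coverage problem, which is the decision version of the problem with outliers, can be solved in $\mathcal O(n\log n)$ time [15]. For several facilities and several outliers, the standard tool is the $\mathcal O(pn^2)$ dynamic program for maximum coverage of Megiddo et al. [10], see also [16]. Combined with a search over the objective values, it solves the $p$-$k$-max problem in $\mathcal O(pn^2\log n)$ time. We are not aware of a better published bound for general $p$ and $k$.

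In this paper, the $p$-$k$-max problem on trees is solved in expected time $\tilde{\mathcal O}(n\min\{p,k^{1-\varepsilon}\})$. Two methods are combined for this purpose.

The first method is combinatorial and saves almost a factor of $n$ for every $p$. The least number of uncovered customers is not a convex function of the number of facilities, but it satisfies a shifted convexity inequality. As a consequence, there is a scale $B$ at which only $B$ partial solutions have to be kept per number of facilities, while every piece of the tree with at most $B$ nodes contains at most ten facilities. A related approximate convexity for totally balanced covering problems is due to Mestre [11].

The second method passes the quadratic bound when $p$ and $k$ are both large. Adding an outlier counter to the greedy covering procedure of Kariv and Hakimi [7] gives an $\mathcal O(nk)$ recursion, for which no originality is claimed. It resembles a $(\min,+)$-convolution, except that additions are replaced by general monotone maps. The recent algorithms of Alman and Vassilevska Williams [1] for $(\min,+)$-problems use the additive structure and do not apply directly. It is shown here that their underlying matrix theorem nevertheless gives a polynomial saving for arbitrary monotone maps. The saving is very small, so this part is of theoretical interest only.

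Section 2 introduces the problem and states the main result. Section 3 reduces it to covering problems and provides the structure used by both methods. The bound in $p$ is proven in Section 4 and the bound in $k$ in Section 5. Section 6 contains concluding remarks.

## 2. Notation and problem definition

Let $T$ be a tree with $n$ nodes and positive edge lengths. The set of all points on its edges is denoted by $A(T)$ and the distance by $d$. The customers form a subset $V$ of the nodes, and $v\in V$ has a weight $w_v>0$. For $p,k\in\{1,\dots,|V|\}$, the *$p$-$k$-max problem* is

$$\min_{X\subseteq A(T),\ |X|\le p}\ k\text{-max}\big((w_v\,d(v,X))_{v\in V}\big),\tag{pkMT}$$

where $k$-max selects the $k$th largest component. Requiring $|X|=p$ does not change the optimal value $z^*$.

Given radii $\rho_v\ge0$, a point $x$ *covers* $v\in V$ if $d(v,x)\le\rho_v$. The points covering $v$ form the *ball* of $v$. Let $\mu(q)$ be the least number of customers left uncovered by at most $q$ facilities. For the radii $\rho_v=z/w_v$ it holds that $z^*\le z$ if and only if $\mu(p)\le k-1$. A *covering test* decides this condition and, if it holds, returns a suitable set $X$.

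Arithmetic operations and comparisons on lengths and weights, as well as operations on integers with $\mathcal O(\log n)$ bits, take unit time. The notation $\tilde{\mathcal O}$ hides a fixed power of the logarithm of the input size. All randomized algorithms are Las Vegas algorithms, i.e., their output is always correct.

**Theorem 2.1.** *There is a constant $\varepsilon>0$ such that an optimal solution of the $p$-$k$-max problem on a tree with $n$ nodes can be computed in expected time*

$$\tilde{\mathcal O}\big(n\min\{p,\ k^{1-\varepsilon}\}\big).$$

*In particular, the expected time is $\tilde{\mathcal O}(n^{2-\varepsilon})$ for all $p$ and $k$.*

## 3. Covering tests: States and pieces

### 3.1. Reduction to a discrete covering problem

The following reduction is standard. It combines a centroid decomposition as in [9] with randomized slope selection [8].

**Lemma 3.1.** *Problem (pkMT) can be solved with an expected number of $\mathcal O(\log n)$ covering tests and $\mathcal O(n\log^3n)$ additional expected time.*

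**Proof.** Subtrees of a tree have the Helly property. A set of customers can thus be covered by one point if and only if $z/w_u+z/w_v\ge d(u,v)$ for all its members $u,v$. Hence $z^*=0$, or $z^*$ satisfies one of these inequalities with equality.

Consider a centroid decomposition of $T$. To a component with centroid $c$ assign the lines $z\mapsto\pm(z/w_v-d(v,c))$ for all its customers $v$. Any two customers lie in a component whose centroid is on the path between them. If $z^*>0$, it is therefore the abscissa of a crossing of two lines of one component.

After testing $z=0$, maintain values $z^-<z^*\le z^+$, starting with $z^-=0$ and the value of any solution. The crossings in $(z^-,z^+)$ are the inversions between the orders of the lines immediately to the right of $z^-$ and immediately to the left of $z^+$. By merge sort, they can be counted and one of them sampled uniformly in $\mathcal O(n\log^2n)$ time over all components. A test at the sampled value updates $z^-$ or $z^+$ and, with constant probability, removes a constant fraction of the crossings. When no crossing remains, $z^*=z^+$. □

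From now on the radii are fixed. Root $T$ arbitrarily, and call the point of a ball closest to the root its *top*. If $x$ lies in several balls, their tops lie on the path from $x$ to the root, and the deepest of them belongs to all these balls. The tops thus form a finite dominating set.

Subdivide the edges at the tops. Using edges of length zero and dummy nodes, move every customer to a leaf of its own and give every inner node exactly two children. This takes $\mathcal O(n\log n)$ time and increases the number of nodes by a constant factor. The resulting tree and its number of nodes are again denoted by $T$ and $n$. **Facilities are from now on located in nodes.** This does not change $\mu$.

**Example 3.2.** Take a star with three legs of length 2. Every leg has a customer of weight 1 in its midpoint and a customer of weight 2 at its end. For $z=1$, the center of the star covers the three midpoints, and the end of a leg covers both customers of this leg. One obtains $(\mu(0),\dots,\mu(3))=(6,3,2,0)$. Hence $\mu$ is not convex, and no price per facility makes it optimal to open two facilities. Lagrangian relaxation alone therefore does not solve the problem.

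### 3.2. States of partial solutions

Let $T_u$ be the node set of the subtree rooted at $u$, and let $\delta(u)$ be the distance of $u$ from the root. For $v\in V$ put $\tau_v=\delta(v)-\rho_v$. A customer $v\in T_u$ is covered by $u$ if and only if $\tau_v\le\delta(u)$.

**Definition 3.3.** A *partial solution* at $u$ is a pair $(X,O)$ of facilities $X\subseteq T_u$ and declared outliers $O\subseteq V\cap T_u$. A customer in $T_u\setminus O$ that is not covered by $X$ is *pending*. The partial solution is *valid* if $u$ covers all pending customers. Its *state* is

(a) the *supply* $\mathsf S(a)$ with $a=\min_{x\in X}\delta(x)$, if no customer is pending (where $\min\emptyset=\infty$);

(b) the *request* $\mathsf R(b)$ with $b=\max\{\tau_v: v\text{ pending}\}$, otherwise.

States of the same type are ordered by their arguments, and every supply is smaller than every request. The states of valid partial solutions at $u$ lie in the interval

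$$\Sigma_u=[\mathsf S(\delta(u)),\ \mathsf R(\delta(u))].$$

The *gap* at $u$ of $\mathsf S(a)$ is $a-\delta(u)$, and that of $\mathsf R(b)$ is $\delta(u)-b$. For $\sigma,\sigma'\in\Sigma_u$, let $\sigma\circ_u\sigma'$ be the state with the smaller gap, where a supply is preferred in case of a tie. Along $\Sigma_u$ the gap first increases and then decreases. Therefore

$$W_u(\sigma)=\{\sigma'\in\Sigma_u:\ \sigma\circ_u\sigma'=\sigma\}$$

is an interval containing $\sigma$. Its endpoints are $\sigma$ and the *mirror image* of $\sigma$, i.e., the state of the other type with the same gap. The state $\mathsf S(\infty)$ is considered its own mirror image.

**Lemma 3.4.** *Let $u$ be an inner node.*

*(a) A partial solution $(X,O)$ at $u$ is valid if and only if the states $\sigma_1,\sigma_2$ of its restrictions to the two children lie in $\Sigma_u$. In this case the restrictions are valid, and the state of $(X,O)$ is $\mathsf S(\delta(u))$ if $u\in X$ and $\sigma_1\circ_u\sigma_2$ otherwise.*

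*(b) The operation $\circ_u$ is nondecreasing in both arguments.*

**Proof.** (a) A customer below a child of $u$ that is not covered by $u$ is not covered by any node outside the subtree of this child. This gives the statements on validity. The case $u\in X$ is clear, so let $u\notin X$.

If a restriction has a request with gap $r$, then all its facilities have distance greater than $r$ from $u$, because the customer defining the request is pending. Suppose that $\sigma_1\circ_u\sigma_2$ is a supply with gap $r$. Its facility is then a closest facility to $u$, and it covers all pending customers on the other side. Suppose instead that $\sigma_1\circ_u\sigma_2$ is a request with gap $r$. Then all facilities on the other side have distance greater than $r$ from $u$. The customer defining the request remains pending and has the largest value $\tau_v$.

(b) The map $\sigma'\mapsto\sigma\circ_u\sigma'$ collapses the interval $W_u(\sigma)$ to its element $\sigma$ and fixes all other states. □

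### 3.3. Decomposition into pieces

A *piece* is a set $T_u$, or a set $T_u\setminus T_{u'}$ with a proper descendant $u'$ of $u$. For an integer $1\le B\le2n$, the tree is partitioned into *steps*, in the spirit of [5]. Starting at the root, a node $u$ is treated as follows.

If $|T_u|\le B$, then $T_u$ is a *leaf step*. Otherwise, move down from $u$, always to a child with a largest subtree, to the last node $u'$ with $|T_u\setminus T_{u'}|\le B$. The piece $T_u\setminus T_{u'}$, if nonempty, is a *path step*. If $u'$ is a leaf, it forms a leaf step. If not, $\{u'\}$ is a *merge step*, and both children of $u'$ are treated recursively.

For the top node $u$ of a step, let $s(u)$ be the number of steps in $T_u$. Note that $|T_u|\le B\,s(u)$.

**Lemma 3.5.** *There are $\mathcal O(n/B)$ steps. For every $K\ge1$, summation over the merge steps, with children $c_1,c_2$, gives*

$$\sum\min\{s(c_1),K\}\min\{s(c_2),K\}=\mathcal O\Big(\frac{Kn}{B}\Big),\qquad \sum\min\{s(c_1),s(c_2)\}=\tilde{\mathcal O}\Big(\frac nB\Big).\tag{1}$$

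**Proof.** At most $n/B$ nodes have two child subtrees with more than $B$ nodes each. Consider any other merge step, let $u$ be the node whose treatment created it, and let $c_1$ be the child to which the descent would continue. The set $T_u\setminus T_{c_1}$ has more than $B$ nodes. These sets are pairwise disjoint, since the other child forms a leaf step. Hence there are at most $2n/B$ merge steps, and $\mathcal O(n/B)$ steps in total.

Let $f(m)=\int_0^m\min\{t,2K\}\,dt\le2Km$. Since $f$ is convex with $f''=1$ on $(0,2K)$,

$$f(m_1+m_2)-f(m_1)-f(m_2)\ge\min\{m_1,K\}\min\{m_2,K\}.$$

The first bound follows by induction. For the second, a step lies on the smaller side of a merge only $\mathcal O(\log n)$ times. □

All algorithms below compute minima. An optimal set of facilities is recovered by recording where they are attained.

## 4. Trimmed tables: A bound linear in the number of facilities

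### 4.1. Pieces with few facilities

Let each customer have a nonnegative cost, and let the cost of $(X,O)$ be the total cost of $O$. The next lemma stores the tables of a dynamic program in search trees, a technique of Shah and Farach-Colton [14].

**Lemma 4.1.** *Let $P$ be a piece with top node $u$. If $P=T_u\setminus T_{u'}$, let a list of valid partial solutions at $u'$ be given by their states and costs, and consider only extensions of these. Let $m\ge2$ bound the sum of $|P|$ and the length of the list, and let $h\ge1$. Then $\mathcal O(m)$ states are attainable at $u$. The least cost of a valid partial solution with a given state and exactly $q$ facilities in $P$ can be computed for all states and all $q\le h$ in $\mathcal O(h^2m\log^2m)$ time.*

**Proof.** For a node $v$ and a state $\sigma$, collect these costs in a vector $A_v(\sigma)$ indexed by $q=0,\dots,h$. Let $\oplus$ be the componentwise minimum and $\otimes$ the $(\min,+)$-convolution truncated at $h$. Both take $\mathcal O(h^2)$ time, and $\otimes$ distributes over $\oplus$. A leaf has at most three states, and $u'$ is treated as a leaf with the listed states.

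At an inner node $v$, first delete all states outside $\Sigma_v$ from the tables $A_1,A_2$ of its children. By Lemma 3.4, the solutions with $v\notin X$ give

$$A_v(\sigma)=\Big(A_1(\sigma)\otimes\bigoplus_{\sigma'\in W_v(\sigma)}A_2(\sigma')\Big)\oplus\Big(A_2(\sigma)\otimes\bigoplus_{\sigma'\in W_v(\sigma)}A_1(\sigma')\Big).\tag{2}$$

The solutions with $v\in X$ contribute $\big(\bigoplus_\sigma A_1(\sigma)\big)\otimes\big(\bigoplus_\sigma A_2(\sigma)\big)$, shifted by one facility, to the state $\mathsf S(\delta(v))$.

Store each table in a balanced search tree ordered by states, with subtree sums with respect to $\oplus$ and lazily propagated multipliers. Insertion, deletion, summation over an interval and multiplication of an interval then take $\mathcal O(h^2\log m)$ time each.

The size of a child is the number of nodes of $P$ in its subtree, plus the length of the list if this subtree contains $u'$. Let the second child have the smaller size $m_2$, so that it has $\mathcal O(m_2)$ states. The second term of (2) is computed by $\mathcal O(m_2)$ interval sums. The multiplier of $A_1(\sigma)$ in the first term changes only at the states of $A_2$ and their mirror images. Hence $A_1$ is turned into $A_v$ by $\mathcal O(m_2+1)$ interval operations and insertions. The values $m_2$ sum to $\mathcal O(m\log m)$, and every deletion can be charged to an insertion. □

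Taking $P=T$ and $h=p$, and selecting the cheapest supply at the root, gives the following result.

**Corollary 4.2.** *The maximum coverage problem on a tree, with $p$ facilities in $A(T)$ and arbitrary nonnegative radii and demands, can be solved deterministically in $\mathcal O(p^2n\log^2n)$ time.*

### 4.2. Approximate convexity

From now on all costs are equal to one. Let

$$\lambda=\mu(p)-\mu(p+1)$$

be the gain of one further facility. By Example 3.2, giving up one facility may cost less than $\lambda$. This cannot happen for three facilities.

**Lemma 4.3.** *If $p\ge3$, then $\mu(p-3)-\mu(p)\ge\lambda$.*

**Proof.** If $p\ge n$, then $\lambda=0$. Otherwise, let $X$ and $Y$ be optimal sets of exactly $p-3$ and $p+1$ nodes, and put $e(u)=|Y\cap T_u|-|X\cap T_u|$. The root has $e=4$ and all leaves have $e\le1$. There is thus an inner node $u$ with $e(u)\ge2$ whose children both have $e\le1$. Define

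$$Z_1=(Y\cap T_u)\cup(X\setminus T_u)\cup\{u\},\qquad Z_2=(X\cap T_u)\cup(Y\setminus T_u)\cup\{u\}.$$

The condition on the children gives $|Z_1|\le|X|+3=p$, and $e(u)\ge2$ gives $|Z_2|\le|Y|-1=p$.

Every path between $T_u$ and its complement contains $u$. Hence $Z_1$ covers all customers that $Y$ covers in $T_u$ and all customers that $X$ covers outside $T_u$. The same holds for $Z_2$ with $X$ and $Y$ interchanged. Counting uncovered customers yields $2\mu(p)\le\mu(p-3)+\mu(p+1)$. □

Fix a set $X^*$ attaining $\mu(p)$, and let $O^*$ be the set of customers it leaves uncovered. By Lemma 3.4, the restriction of $(X^*,O^*)$ to any subtree $T_u$ is valid. Its number of facilities, cost and state are denoted by $q_u^*$, $j_u^*$ and $\sigma_u^*$.

**Lemma 4.4.** *Let $B\ge1$ be the smallest power of two that is greater than $\lambda$.*

*(a) Every piece with at most $B$ nodes contains at most ten facilities of $X^*$.*

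*(b) Every valid partial solution at $u$ with $q_u^*$ facilities has cost greater than $j_u^*-B$.*

**Proof.** (a) Suppose that such a piece $P$ contains at least eleven facilities. Then $B>1$ and thus $\lambda\ge B/2$. Assign each covered customer of $P$ to one facility covering it. Remove the five facilities in $P$ with the fewest assigned customers. Then add the nodes that define $P$, i.e., $u$ and possibly $u'$. All covered customers outside $P$ remain covered, and at most $5B/11<\lambda$ customers in $P$ are lost. At most $p-3$ facilities are used, which contradicts Lemma 4.3.

(b) Let $(X,O)$ be such a partial solution. The set $X\cup\{u\}\cup(X^*\setminus T_u)$ has at most $p+1$ elements and covers all customers outside $O\cup(O^*\setminus T_u)$. Hence $\mu(p+1)\le|O|+\mu(p)-j_u^*$, i.e., $|O|\ge j_u^*-\lambda$. □

### 4.3. The trimmed dynamic program

For the top node $u$ of each step and each $q\le p$, Algorithm 1 keeps a list $F_u(q)$ of pairs $(\sigma,j)$. Each pair is the state and the cost of a valid partial solution with $q$ facilities. Since $\lambda$ is not known, all scales $B$ are tried.

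---

**Algorithm 1** Covering with trimmed tables

**Input:** Tree $T$ as in Section 3.1; radii $\rho_v$; number $p$.

For $B=1,2,4,\dots\le2n$, process the steps of Section 3.3 bottom-up. For a step with top node $u$:

1. Generate pairs for the lists $F_u(q)$, $q\le p$.
   - *Leaf step:* apply Lemma 4.1 with $h=10$.
   - *Path step:* apply Lemma 4.1 with $h=10$ to each nonempty list $F_{u'}(q')$.
   - *Merge step:* combine each two nonempty lists $F_{c_1}(q_1)$, $F_{c_2}(q_2)$ as in the proof of Lemma 4.1, with and without a facility at $u$.
2. In each list, let $j_{\min}$ be the least cost. For each cost $j<j_{\min}+B$ keep one pair with the smallest state, and delete all other pairs.

**Output:** A cheapest solution whose state at the root is a supply, over all $B$ and all $q\le p$.

---

**Theorem 4.5.** *Algorithm 1 computes $\mu(p)$ and a set attaining it deterministically in $\tilde{\mathcal O}(np)$ time.*

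**Proof.** Every output has at most $p$ facilities and covers all customers except its declared outliers. For optimality, consider the value $B$ of Lemma 4.4. It is shown by induction that $F_u(q_u^*)$ contains a pair $(\sigma,j)$ with

$$\sigma\le\sigma_u^*\quad\text{and}\quad j\le j_u^*.\tag{3}$$

Take such pairs at the inputs of the current step, and extend them by the facilities and outliers of $(X^*,O^*)$ in this step. By Lemma 3.4, the extension is valid and satisfies (3). It uses at most ten new facilities by Lemma 4.4(a), so a pair satisfying (3) is generated. Lemma 4.4(b) gives $j\le j_u^*<j_{\min}+B$. Trimming thus keeps a pair of cost $j$ whose state is not larger. At the root, $\sigma_u^*$ is a supply, and so is every smaller state. The output is therefore optimal.

Now consider the running time for any $B$. Each list has at most $B$ pairs, and at most $\min\{p,10s(u)\}+1$ lists at $u$ are nonempty. A leaf or path step takes $\tilde{\mathcal O}(pB)$ time, and combining two lists takes $\tilde{\mathcal O}(B)$ time. By Lemma 3.5 with $K=p$, the total is $\tilde{\mathcal O}(pB\cdot n/B)$ for each of the $\mathcal O(\log n)$ values of $B$. □

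## 5. Monotone products: A bound sublinear in the number of outliers

### 5.1. One label for each number of outliers

The *label* of a valid partial solution $(X,O)$ with state $\sigma$ is $(|X|,\sigma)$. Its first component is called its *count*, and labels are ordered lexicographically. For $0\le j\le\min\{k-1,|V\cap T_u|\}$, let $L_u(j)$ be the smallest label at $u$ with $|O|=j$.

If the root has the label $(q,\sigma)$ for $j$ outliers, then the least number of facilities leaving at most $j$ customers uncovered is $q$ if $\sigma$ is a supply, and $q+1$ otherwise. The table at the root thus answers the covering test.

The counts of $L_u(j)$ and $L_u(j+1)$ differ by at most one. Indeed, declaring another outlier preserves validity, and an outlier can be replaced by a facility in its own leaf.

For a child $c$ of $u$, define

$$\uparrow(q,\sigma)=\begin{cases}(q,\sigma)&\text{if }\sigma\le\mathsf R(\delta(u)),\\(q+1,\mathsf S(\delta(c)))&\text{otherwise,}\end{cases}\qquad\sigma\in\Sigma_c .$$

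The second case corresponds to opening a facility at $c$. This map is nondecreasing, since $(q+1,\mathsf S(\delta(c)))$ is the smallest label at $c$ with count $q+1$. The operation $(q_1,\sigma_1)\circ_u(q_2,\sigma_2)=(q_1+q_2,\sigma_1\circ_u\sigma_2)$ is nondecreasing by Lemma 3.4(b).

**Lemma 5.1.** *For an inner node $u$ with children $c_1,c_2$,*

$$L_u(j)=\min_{j_1+j_2=j}\ \big(\uparrow L_{c_1}(j_1)\big)\circ_u\big(\uparrow L_{c_2}(j_2)\big).\tag{4}$$

**Proof.** By Lemma 3.4, each term is the label of a valid partial solution with $j$ outliers. Conversely, let $(X,O)$ be valid at $u$, and let its restrictions have $j_1$ and $j_2$ outliers. Their labels $\ell_1,\ell_2$ are fixed by $\uparrow$, again by Lemma 3.4. The label of $(X,O)$ equals $\ell_1\circ_u\ell_2$ if $u\notin X$, and it has a larger count otherwise. By monotonicity, it is at least the term for $j_1,j_2$. □

Evaluating (4) directly takes $\mathcal O(nk)$ time, by the argument for (1) with $s(u)$ replaced by $|T_u|$. To be faster, a whole piece has to be applied to a table at once. This is the purpose of the next two subsections.

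### 5.2. Evaluating a matrix of monotone maps

Write $[U]=\{0,\dots,U-1\}$. The following theorem is used as a black box. See [6] for a simplified proof of a bound of this type.

**Theorem 5.2** (Alman and Vassilevska Williams [1]). *There are constants $\alpha,\gamma\in(0,\frac12]$ with the following property. Let $D\le B^\alpha$, and let $M_1\in\{0,1\}^{B\times D}$ and $M_2\in\{0,1\}^{D\times B}$. Any prescribed set of at most $B^2/\sqrt D$ entries of the integer product $M_1M_2$ can be computed deterministically in $\mathcal O(B^2/D^\gamma)$ time.*

The main result of this subsection does not refer to location problems.

**Theorem 5.3.** *Let $\eta=\alpha\gamma/2$. Let nondecreasing maps $\varphi_{ij}:[U]\to[U]$, $i,j\in[B]$, be given by their tables, together with $Z$ vectors in $[U]^B$. Then an index $j$ minimizing $\varphi_{ij}(x_j)$ can be found for every given vector $x$ and every $i\in[B]$ in total expected time $\tilde{\mathcal O}(ZB^{2-\eta}+U^2B^4)$.*

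By padding, $B$ and $U$ may be assumed to be powers of two. A *box* is a product $J\times I$ of two dyadic intervals in $[U]$, and its *shape* is $(|J|,|I|)$. Monotonicity enters only through the following lemma.

**Lemma 5.4.** *Let $\varphi:[U]\to[U]$ be nondecreasing and let $\Omega=\{(x,t):\varphi(x)<t\}$. In $\tilde{\mathcal O}(U^2)$ time, a family $\mathcal C$ of boxes containing $[U]^2$ can be constructed such that:*

*(a) For each point of $\Omega$ there is a sequence of boxes of $\mathcal C$ containing it that starts with $[U]^2$, halves one side at a time, and ends with a box contained in $\Omega$.*

*(b) At most $\Lambda=\mathcal O(\log^3U)$ boxes of $\mathcal C$ with the same shape have a given first side, and at most $\Lambda$ have a given second side.*

**Proof.** Fix a shape, and call the inclusion-maximal boxes in $\Omega$ that have this shape *targets*. The set $\Omega$ is closed under decreasing $x$ and increasing $t$. Suppose that $J\times I$ and $J'\times I'$ are distinct targets with $J\le J'$ and $I\ge I'$. If $J<J'$, the side $J$ could be replaced by its dyadic parent without leaving $\Omega$. If $I>I'$, the same holds for $I$. Both contradict maximality. The targets thus form a sequence that strictly increases in both coordinates.

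Starting with $[U]^2$, refine each box $Q$ that contains a target and is not itself a target. If some half of $Q$ contains all targets in $Q$, continue with this half. Otherwise call $Q$ a *fork*. It contains at least two targets, and both of its midlines separate targets. In this case, generate the two halves of $Q$ with respect to the first side, then generate the quarters that contain targets, and continue with these quarters.

No two forks have the same second side $I$. They cannot be nested, as both sides are halved after a fork. If they were disjoint, the left one would contain a target in the upper half of $I$, and the right one a target in the lower half. This contradicts the order of the targets. By symmetry, no two forks have the same first side.

Consider the generated boxes of one shape that have a given first or second side. Their refinement paths separate only within forks whose corresponding side contains the given one. There are at most $1+\log_2U$ such forks, and each splits a path into at most four. Hence there are $\mathcal O(\log U)$ such boxes.

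Let $\mathcal C$ be the union of the generated families over all $\mathcal O(\log^2U)$ shapes of targets. Every point of $\Omega$ lies in a maximal box, which gives (a). The time bound holds because there are $\mathcal O(U^2)$ boxes, and containment in $\Omega$ is tested at one corner. □

The proof of Theorem 5.3 describes the entries of a vector relative to a few random pivots. For additive problems, this idea appears in Chan et al. [3]. Lemma 5.4 takes the place of the subtraction used there.

**Proof of Theorem 5.3.** Let $D$ be the largest power of two with $D\le B^\alpha$. Let $\kappa$ be the smallest power of two with $\kappa\ge D^{1/2+\gamma/4}$. Then $\sqrt D\le\kappa\le D$. Construct the sets $\Omega_{ij}$ and the families $\mathcal C_{ij}$ of Lemma 5.4 for all maps $\varphi_{ij}$, and tabulate them. The indices $i$ are called rows and the indices $j$ columns.

*Step 1: Thresholds.* Sample $\kappa$ columns independently and uniformly. For a vector $x$, let $t_i$ be the minimum of $\varphi_{ij}(x_j)$ over the sampled columns. Call $(i,j)$ *improving* if $(x_j,t_i)\in\Omega_{ij}$. It suffices to find all improving pairs. Their expected number for one vector is at most

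$$B\sum_{r=1}^B(1-r/B)^\kappa\le B^2/\kappa .$$

*Step 2: Anchors.* Independently of Step 1, sample $\kappa$ *pivot rows* and $\kappa$ *pivot columns* in the same way. Consider a vector $x$ and a shape $\theta$, and let $J_\theta(j)\times I_\theta(i)$ be the box of shape $\theta$ containing $(x_j,t_i)$. Call $(i,j)$ a *$\theta$-edge* if this box belongs to $\mathcal C_{ij}$. A column is *$\theta$-anchored* if it forms a $\theta$-edge with a pivot row. Anchored rows are defined symmetrically. All anchors are found in $\tilde{\mathcal O}(ZB\kappa)$ time.

A row or column with $r$ incident $\theta$-edges is unanchored with probability $(1-r/B)^\kappa$, and $r(1-r/B)^\kappa\le B/\kappa$. For one vector, the expected number of $\theta$-edges at unanchored columns is thus at most $B^2/\kappa$. The same holds for rows.

*Step 3: Listing tasks.* For each shape $\theta'$, and each shape $\theta$ obtained from it by halving one side, list the following pairs among the $\theta'$-anchored rows and columns:

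1. the $\theta$-edges whose column is not $\theta$-anchored;
2. the $\theta$-edges whose row is not $\theta$-anchored.

In addition, for each shape $\theta'=\theta$, list among the $\theta'$-anchored rows and columns:

3. the $\theta$-edges whose box is contained in $\Omega_{ij}$.

These are $\mathcal O(\log^2U)$ tasks. By Steps 1 and 2, each has an expected output of at most $B^2/\kappa$ pairs per vector.

Every improving pair is listed. To see this, follow its sequence of boxes from Lemma 5.4(a). For the first box, all rows and columns are anchored. If the row or the column becomes unanchored, the pair is listed by a task of type 1 or 2 at the first time this happens. Otherwise it is listed by a task of type 3.

*Step 4: Codes.* Fix a task. For each vector, it specifies a set of rows and a set of columns, all of them $\theta'$-anchored. Whether a pair $(i,j)$ from these sets is to be listed depends only on $i$, $j$, $I_\theta(i)$ and $J_\theta(j)$.

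Let column $j$ be anchored by the pivot row $i_0$. By Lemma 5.4(b), the interval $I_{\theta'}(i_0)$ leaves at most $\Lambda$ possibilities for $J_{\theta'}(j)$, and thus at most $2\Lambda$ for $J_\theta(j)$. The *code* of $j$ consists of $i_0$, the interval $I_{\theta'}(i_0)$, and the number of the correct possibility. The index $j$ and its code determine $J_\theta(j)$. At most $2\Lambda\kappa$ codes occur for one vector, and at most $2\Lambda\kappa U$ for all vectors together. Rows are encoded symmetrically.

*Step 5: Batches.* Divide $[B]$ into $B/D$ fixed *chunks* of $D$ columns. For each vector, partition the specified columns of each chunk into $\mathcal O(\Lambda\kappa)$ groups, each with a common code and at most $D/\kappa$ elements. Partition the specified rows into $\mathcal O(\Lambda\kappa)$ groups, each with a common code and at most $B/\kappa$ elements.

A *job* consists of a column group and a row group of the same vector. Its *key* consists of the chunk and the two codes. There are $\tilde{\mathcal O}(Z\kappa^2B/D)$ jobs and $\tilde{\mathcal O}(U^2\kappa^2B/D)$ keys. Sort the jobs by key, and split the jobs of each key into batches of $B$, padding the last batch.

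For one batch, let the rows of $M_1\in\{0,1\}^{B\times D}$ be the incidence vectors of the column groups of its jobs. Let $M_2\in\{0,1\}^{D\times B}$ have a one in position $(j,i)$ if the intervals decoded from the key exist and satisfy the listing condition. For each job and each $i$ in its row group, the corresponding entry of $M_1M_2$ counts the pairs $(i,j)$ to be listed in this job.

At most $B^2/\kappa\le B^2/\sqrt D$ entries are needed. By Theorem 5.2 they are obtained in $\mathcal O(B^2/D^\gamma)$ time, which also covers setting up the batch. For each nonzero entry, scan the column group in $\mathcal O(D/\kappa)$ time. Every scan lists at least one pair, and no pair is listed twice in one task.

*Running time.* The full batches, the padded batches and the scans of one task take expected time

$$\tilde{\mathcal O}\Big(\frac{Z\kappa^2}{D}\cdot\frac{B^2}{D^\gamma}+\frac{U^2\kappa^2B}{D}\cdot B^2+\frac{ZB^2}{\kappa}\cdot\frac D\kappa\Big)=\tilde{\mathcal O}\big(ZB^2D^{-\gamma/2}+U^2B^4\big),$$

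since $\kappa^2=\Theta(D^{1+\gamma/2})$. This dominates all other work, and $D^{\gamma/2}=\Theta(B^\eta)$. □

### 5.3. Applying pieces to tables

Consider the steps of Section 3.3 for some $B$, and divide all tables $L_u$ into *blocks* of $B$ consecutive entries. Path steps and merge steps are reduced to *updates* of the form

$$L'(i)=\min_j\ \varphi_{i-j}\big(L_c(j)\big),\tag{5}$$

where $c$ is a node and $\varphi_0,\varphi_1,\dots$ are at most $B$ maps on the labels at $c$.

For a path step $T_u\setminus T_{u'}$, let $c=u'$. First compute the tables of the subtrees hanging off the path from $u'$ to $u$. For a label $\ell$, evaluate (4) along this path with the one-entry table $(\ell)$ at $u'$, and let $\varphi_r(\ell)$ be the resulting entry for $r$ outliers. Nondecreasing maps commute with minima, so (5) gives $L_u$.

For a merge step, let $c=c_1$ be the child with the longer table. Each block of $L_{c_2}$, starting at some index $j_0$, defines one update with

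$$\varphi_r(\ell)=(\uparrow\ell)\circ_u\big(\uparrow L_{c_2}(j_0+r)\big).$$

The table $L_u$ is the entrywise minimum of the results, shifted by the respective $j_0$. The least count in the block is subtracted before the update and added back afterwards.

In both cases the maps $\varphi_r$ are nondecreasing, can be evaluated in $\mathcal O(B^2)$ time, and change the count by $\mathcal O(B)$.

**Lemma 5.5.** *If $L_c$ has $Z$ blocks, the update (5) can be computed in expected time $\tilde{\mathcal O}(ZB^{2-\eta}+B^{10})$.*

**Proof.** The labels have to be replaced by a small alphabet that is common to all blocks. Each $\varphi_r$ is a minimum of compositions of maps $\uparrow$ and of products with fixed labels. Only $\mathcal O(B)$ fixed labels occur. Let $\Gamma$ consist of their states, the mirror images of these states at the respective nodes, and the states $\mathsf S(\delta(v))$, $\mathsf R(\delta(v))$ for all nodes $v$ on the path from $c$ to $u$. Then $|\Gamma|=\mathcal O(B)$. The set $\Gamma$ partitions $\Sigma_c$ into $\mathcal O(B)$ *classes*, namely single elements of $\Gamma$ and the open intervals between them.

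Each elementary map either keeps the state or replaces it by an element of $\Gamma$. Which case occurs, and by how much the count changes, depends only on the position of the state relative to $\Gamma$. On a fixed class, each composition therefore has the form

$$(q,\sigma)\mapsto(q+a,\sigma)\qquad\text{or}\qquad(q,\sigma)\mapsto(q+a,\sigma_0),\tag{6}$$

with constants $a=\mathcal O(B)$ and $\sigma_0\in\Gamma$. The comparison of $\sigma$ with an element of $\Gamma$ is constant on a class. Hence the minimum $\varphi_r$ also has the form (6) on each class.

Fix $B$ representatives in each open class. In every block of $L_c$, subtract the least count, so that all counts lie in $[B]$. Then replace the distinct states of the block in each open class by representatives of this class, preserving their order. By (6), this changes no comparison between two values $\varphi_r(L_c(j))$ and $\varphi_{r'}(L_c(j'))$ with $j,j'$ in this block. The minimizing indices within a block are thus preserved.

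Now only $\mathcal O(B^3)$ labels occur as arguments or values. Number them in increasing order, and add a largest symbol for undefined entries. A block contributes to at most $2B$ consecutive entries of $L'$. It does so through the matrix of maps $(\varphi_{i-j})$, which is the same for all blocks and can be tabulated in $\tilde{\mathcal O}(B^6)$ time. Apply Theorem 5.3 with dimension $2B$ and $U=\mathcal O(B^3)$.

Finally, the minimizing indices have to be evaluated on the original labels. This takes $\tilde{\mathcal O}(ZB)$ time, using the tabulated forms (6). □

**Theorem 5.6.** *Let $\varepsilon=\eta/10$. The least number of facilities leaving at most $j$ customers uncovered can be computed for all $j<k$ simultaneously in expected time $\tilde{\mathcal O}(nk^{1-\varepsilon})$. A covering test can be performed within the same bound.*

**Proof.** Let $B=\lceil k^{1/10}\rceil$ and $K=\lceil k/B\rceil$. The table at the top node $u$ of a step has $\mathcal O(\min\{s(u),K\})$ blocks. The leaf steps, and the subtrees inside path steps, are evaluated by (4) in $\mathcal O(nB)$ total time.

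A path step needs one update on at most $K$ blocks. A merge step whose tables have $Z_1\ge Z_2$ blocks needs $Z_2$ updates on $Z_1$ blocks each. By Lemma 3.5, there are $\tilde{\mathcal O}(n/B)$ updates, and together they process $\mathcal O(Kn/B)$ blocks. Lemma 5.5 gives the expected time

$$\tilde{\mathcal O}\Big(\frac{Kn}{B}\,B^{2-\eta}+\frac nB\,B^{10}\Big)=\tilde{\mathcal O}\big(nkB^{-\eta}+nB^9\big)=\tilde{\mathcal O}\big(nk^{1-\eta/10}\big).$$

To recover a solution, follow the minimizing indices from the root. Inside each piece, repeat (4) for the single input label selected in this way. This takes $\mathcal O(B^2)$ time per piece. □

**Proof of Theorem 2.1.** Apply Lemma 3.1. Perform the covering tests by Theorem 4.5 if $p\le k^{1-\varepsilon}$, and by Theorem 5.6 otherwise. □

**Remark 5.7.** The values $\alpha=1/18$ and $\gamma=0.063$ of [1] give $\varepsilon=\alpha\gamma/20>10^{-4}$, and thus an expected time of $\mathcal O(n^{1.9999})$. No attempt was made to optimize this exponent. Theorem 5.2 is used only in Theorem 5.3. Without it, Theorem 4.5 and Lemma 5.1 still give a combinatorial algorithm with expected time $\tilde{\mathcal O}(n\min\{p,k\})$.

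## 6. Conclusions

The $p$-$k$-max problem on trees was solved in expected time $\tilde{\mathcal O}(n\min\{p,k^{1-\varepsilon}\})$. The running time is thus near-linear when there are few facilities or few outliers, and truly subquadratic in all cases. For a fixed coverage radius, the complete trade-off between facilities and outliers is also obtained in truly subquadratic expected time.

The algorithms return one optimal solution rather than the complete optimal set studied in [12], and they were not tested numerically. They use the fact that every outlier counts equally. For maximum coverage with arbitrary demands, only the bound $\mathcal O(p^2n\log^2n)$ was obtained. Moreover, Theorem 5.3 ignores most of the structure of the maps that arise from a tree. It remains open whether this structure allows a substantially smaller exponent, or a subquadratic algorithm without algebraic techniques.
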